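# WAVELET REGRESSION WITH SLOWLY MIXING DATA: THE EXACT UNIFORM MIXING THRESHOLD FOR COMPLETE CONVERGENCE AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression functions must often be estimated from dependent observations. For uniformly mixing data, Xiong and Milliken (1996) proved that the wavelet Watson–Nadaraya estimator converges completely, uniformly on compact sets, under a condition that ties the resolution level to the mixing coefficients $\varphi_k$. We replace that condition by one that does not involve $\varphi_k$ and cannot be weakened for nondecreasing resolution levels. We then determine how much dependence is compatible with the optimal rate for independent data. Suppose that the regression function has smoothness $s$ on $R^d$, that the design and the scaling function are sufficiently regular, and that the responses have $4+2d/s$ moments and a conditional moment of order above two. Then the estimator converges completely at the rate $(\ln n/n)^{s/(2s+d)}$ whenever $\varphi_k=O((\ln k)^{-1/2})$, without stationarity. Under any nonincreasing bound on $\varphi_k$ that is not of this order, no estimator converges completely at this rate for all such processes.

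**Key Words:** Wavelet, Uniform Mixing, Complete Convergence, Moment Inequality, Optimal Rate.

## 1 Introduction

Suppose that the observations $Z_i=(X_i,Y_i)\in R^{d+1}$ share a regression function $r(x)=\mathbb E(Y_i\mid X_i=x)$. How accurately can $r$ be recovered on a compact set $G$, and how much dependence can be allowed before that accuracy is lost?

For independent data the answer is classical. Watson (1964) and Nadaraya (1964) estimated $r$ by kernel weighted averages. Stone (1982) showed that the best uniform rate for a function of smoothness $s$ is
$$\rho_n=(\ln n/n)^{s/(2s+d)}.$$
Antoniadis et al. (1994) used the projection kernel $E_m$ of a multiresolution analysis as the weight, which leads to
$$\hat r_n^m(x)=\frac{\sum_{i=1}^nE_m(x,X_i)Y_i}{\sum_{i=1}^nE_m(x,X_i)}.$$

For uniformly mixing data, Collomb (1984) and Györfi et al. (1989) proved uniform complete convergence of kernel estimators; see also Peligrad (1992) and Qian and Mammitzsch (2000). Xiong and Milliken (1996, Theorem 4.1) proved it for $\hat r_n^m$, without a rate. They assume moments of order $\beta>2$ and
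$$\frac{n2^{-md}}{n^{\xi}k_n\ln n}\to\infty\quad\text{for some }\xi>\frac4{\beta+2},\tag{1.1}$$
where $1\le k_n\le n$ and $n\varphi_{k_n}/k_n$ is bounded. If $\varphi_k=k^{-o(1)}$, then $k_n=n^{1-o(1)}$ and no choice of $m\to\infty$ satisfies (1.1).

Later work obtained uniform rates under polynomial decay of weaker mixing coefficients. Masry (2000) treated wavelet estimators under strong mixing, and Hansen (2008) and Kristensen (2009) treated kernel estimators. Chen and Christensen (2015) obtained the rate $\rho_n$ in probability for wavelet least squares, with absolutely regular regressors and martingale difference errors. These results cover processes that are not uniformly mixing, but they do not cover logarithmic decay. Within uniform mixing, the concentration inequalities of Samson (2000) match the independent case when $\sum_k\varphi_k^{1/2}<\infty$. Even the classical condition $\sum_j\varphi_{2^j}^{1/2}<\infty$ for at most linear growth of variances (Ibragimov, 1975) requires $a>2$ when $\varphi_k\asymp(\ln k)^{-a}$.

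We show that the threshold for complete convergence at the rate $\rho_n$ is $a=1/2$. Under the design, moment and smoothness conditions of Section 4, we prove the following.

- Uniform complete consistency holds with no mixing rate, under a sharp condition on $m$ that is weaker than (1.1) (Theorem 4.1).
- The estimator converges completely at the rate $\rho_nn^{o(1)}$ whenever $\varphi_k\to0$, and at the rate $\rho_n$ when $\varphi_k=O((\ln k)^{-1/2})$ (Theorem 4.2).
- No weaker nonincreasing bound on $\varphi_k$ guarantees complete convergence at the rate $\rho_n$, whatever estimator is used (Theorem 4.3).

To our knowledge, neither side of this threshold was known. Section 2 recalls the facts about wavelets that we use. Section 3 proves the moment inequality behind the upper bounds. Section 4 states the results and proves the upper bounds, and Section 5 gives the counterexamples.

## 2 Multiresolution Analysis and Wavelets

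**Definition 2.1.** A multiresolution analysis of $L^2(R^d)$ with scaling function $\Phi$ is an increasing sequence of closed subspaces $\mathcal V_m$, with trivial intersection and dense union, such that $\{2^{md/2}\Phi(2^m\cdot-k):k\in Z^d\}$ is an orthonormal basis of $\mathcal V_m$.

**Definition 2.2.** The function $\Phi$ is $p$-regular if it is $p$ times differentiable and its derivatives of orders $0,\dots,p$ decay faster than every power.

Throughout, $\Phi$ is real and $p$-regular for some integer $p\ge1$. The projection onto $\mathcal V_m$ has kernel
$$E_m(x,u)=2^{md}\sum_{k\in Z^d}\Phi(2^mx-k)\Phi(2^mu-k).$$

**Theorem 2.1** (Meyer, 1990, Chapter II). For every $A>0$ and every polynomial $P$ of degree at most $p$,
$$|E_m(x,u)|\le \frac{C_A2^{md}}{(1+2^m|x-u|)^{A}},\qquad \int E_m(x,u)P(u)\,du=P(x).$$

Taking $P=1$ shows that the continuous periodic function $E_0(x,x)=\sum_k\Phi(x-k)^2$ never vanishes. Hence, for some $c>0$,
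$$E_m(x,x)\ge c2^{md}.\tag{2.1}$$

## 3 Mixing Conditions and a Moment Inequality

**Definition 3.1.** Let $\mathcal F_t=\sigma(Z_i:i\le t)$. The sequence $(Z_i)$ is uniformly mixing if
$$\varphi_k=\sup_t\ \sup\{|P(B\mid A)-P(B)|:A\in\mathcal F_t,\ P(A)>0,\ B\in\sigma(Z_i:i\ge t+k)\}$$
tends to zero. We call a finite sequence *$\delta$-mixing* if its coefficient $\varphi_1$ is at most $\delta$.

Functions of successive disjoint blocks of a $\delta$-mixing sequence again form a $\delta$-mixing sequence. We also use three standard facts about a $\delta$-mixing sequence, cut at any time into a past and a future (Billingsley, 1968, Section 20; Bradley, 2005).

**(M1)** If $U$ depends on the past and $V$ on the future, then $|\mathrm{Cov}(U,V)|\le2\delta^{1/a}\|U\|_a\|V\|_{a/(a-1)}$ for $a>1$.

**(M2)** The joint law of the past and the future differs from the product of their laws by at most $\delta$ on every event.

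**(M3)** The difference of two independent copies of the sequence is $2\delta$-mixing.

**Theorem 3.1.** There is an absolute constant $C_0$ such that every centered $\delta$-mixing sequence $\xi_1,\dots,\xi_N$ satisfies
$$\Big\|\sum_{i=1}^N\xi_i\Big\|_8\le C_0N^{1/2+C_0\delta^2}\max_i\|\xi_i\|_8 .$$

The important feature is the square in the exponent. The usual doubling argument applies (M1) once at each scale and gives a power of $\delta$ below one. We instead apply (M2) to a statistic that involves many scales at once. The motivation comes from absolutely regular Gaussian sequences, where the contributions of different scales add in squares (Ibragimov and Rozanov, 1978).

Write $S_I=\sum_{i\in I}\xi_i$. A dyadic interval is a set of integers $[w2^j,(w+1)2^j)$, and $S_{j,w}$ is the sum over it.

**Lemma 3.1.** There are absolute constants $c\in(0,1)$, $J_0$ and $C$ with the following property. Let $J\ge J_0$ and $\delta=cJ^{-1/2}$. If $\xi=(\xi_i)_{0\le i<2^J}$ is $\delta$-mixing, has the same law as $-\xi$, and satisfies $\|\xi_i\|_8\le1$, then $\|S_I\|_8\le C|I|^{1/2}$ for every dyadic $I\subset[0,2^J)$.

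*Proof.* Let $K$ and $K_2$ be the maxima of $|I|^{-1/2}\|S_I\|_8$ and $|I|^{-1/2}\|S_I\|_2$ over these intervals. We may assume $K>1$. The constants below do not depend on $c$, and $J$ is taken large.

*Step 1: comparison of moments.* This step adapts an argument of Doob (1953). The maximum $K$ is attained on an interval $I$ with $|I|\ge2$. Let $U,V$ be the sums over its halves, divided by $(|I|/2)^{1/2}$. By interpolation, their $L^4$ norms are at most $K(K_2/K)^{1/3}$. For $1\le a\le7$, one of $a$ and $8-a$ is at most $4$, so (M1) gives
$$\mathbb E|U|^a|V|^{8-a}\le K^8\{(K_2/K)^{1/3}+2\delta^{1/8}\}.$$
Expanding $\mathbb E(U+V)^8=16K^8$ gives $14\le254\{(K_2/K)^{1/3}+2\delta^{1/8}\}$. Thus, for large $J$,
$$K\le8000K_2.\tag{3.1}$$

*Step 2: decomposition of the variance.* Let $I_*$ attain $K_2$. Shift the indices so that $I_*=[0,2^{J'})$, and set $\xi_i=0$ outside $I_*$. We still have $\|S_{j,w}\|_8\le K2^{j/2}$ for all $j,w$. We group pairs of indices by a Whitney decomposition, as in the fast multipole method (Greengard and Rokhlin, 1987). Put $T_j=\sum_{|w-w'|\le1}S_{j,w}S_{j,w'}$. Then $\mathbb ET_0\le3|I_*|$, $T_{J'}=S_{I_*}^2$, and
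$$T_{j+1}-T_j=2\sum_wS_{j,w-1}\big(S_{j,w+1}+1_{\{w\text{ odd}\}}S_{j,w+2}\big).$$
For $t\in I_*$ and $w=\lfloor t/2^j\rfloor$, define $Q_j(t)=U_j(t)V_j(t)$, where
$$U_j(t)=2^{-j/2}S_{j,w-1},\qquad V_j(t)=2^{-j/2}\big(S_{j,w+1}+1_{\{w\text{ odd}\}}S_{j,w+2}\big).$$
The factor $U_j(t)$ involves only indices below $t$, and $V_j(t)$ only indices above $t$. All these indices are within $3\cdot2^j$ of $t$. Also $\|U_j\|_8\le K$, $\|V_j\|_8\le2K$, and $Q_j=0$ for $j\ge J'$.

Let $L=\lceil15\ln J\rceil$ and $R_l=\sum_{lL\le j<(l+1)L}Q_j$ for $0\le l<J'/L$. There are at most $2J/L$ values of $l$. With $\langle\cdot\rangle$ denoting the average over $t\in I_*$, we obtain
$$K_2^2\le3+2\sum_l\langle|\mathbb ER_l|\rangle.\tag{3.2}$$

*Step 3: the second moment of $R_l$.* Fix $t$ and $j'<j$, and let $w'=\lfloor t/2^{j'}\rfloor$. Write $V_j=V'+V''$, where $V'$ contains the indices below $(w'+3)2^{j'}$. These form at most two dyadic intervals of length $2^{j'}$, so $\|V'\|_8\le2K2^{(j'-j)/2}$. The variable $V''$ is centered and involves only indices later than those of $U_jQ_{j'}$. Hölder's inequality and (M1) give
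$$|\mathbb EQ_jQ_{j'}|\le CK^4\big(2^{(j'-j)/2}+\delta^{1/2}\big).$$
Since $\delta^{1/2}L\le1$ for large $J$, it follows that $\mathbb ER_l(t)^2\le CK^4L$. We can therefore fix an absolute $c_1\in(0,1)$ such that $\lambda=c_1K^{-2}J^{-1/2}$ satisfies $\lambda^2\mathbb ER_l(t)^2\le L/(4J)$.

*Step 4: many scales at once.* Choose $\sigma_l(t)=1$ if $\mathbb E\sin(\lambda R_l(t))\ge0$, and $\sigma_l(t)=-1$ otherwise. Put $F_l=\exp(\mathrm i\sigma_l\lambda R_l)$ and $z_l=\mathbb EF_l$. By Step 3,
$$0\le1-\operatorname{Re}z_l\le L/(8J),\qquad0\le\operatorname{Im}z_l\le(L/J)^{1/2}.\tag{3.3}$$
Define $H_0=H_1=1$ and $H_{l+2}=F_lH_l$. Let $A_l$ be the operator that averages a function of $t\in I_*$ over each set on which $\lfloor t/2^{lL}\rfloor$ is constant. Set $u_l=A_l\mathbb EH_l$, so that $|u_l|\le1$.

The variable $\operatorname{Im}H_l(t)$ changes sign when $(\xi_i)_{i>t}$ does. It therefore has mean zero under the product law in (M2), and so
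$$|\operatorname{Im}u_l|\le2\delta.\tag{3.4}$$

We next show that $A_lH_l$ is nearly deterministic. For $2\le l<J'/L$, divide a dyadic interval of length $2^{lL}$ in $I_*$ into $2^L$ pieces of length $2^{(l-1)L}$. The product $H_l$ uses only scales $j<(l-1)L$. Its average over one piece thus depends only on the $\xi_i$ in that piece and in the two pieces on each side. These averages split into five $\delta$-mixing sequences, each bounded by one.

By (M1) and repeated halving, the real and imaginary parts of each of the five sums have variance at most $(2+4\delta^{1/2})^L\le3^L$. Hence
$$\|A_lH_l-u_l\|_2\le10(\sqrt3/2)^L\le10J^{-2}.$$
This bound is trivial for $l=0,1$. Since $F_l$ is constant on the sets over which $A_l$ averages, $u_{l+2}=A_{l+2}\mathbb E(F_lA_lH_l)$. Therefore
$$|u_{l+2}-A_{l+2}(z_lu_l)|\le10J^{-2}.\tag{3.5}$$

Take real parts in (3.5). By (3.3) and (3.4),
$$\min_t\operatorname{Re}u_{l+2}\ge\min_t\operatorname{Re}u_l-\frac L{8J}-2\delta(L/J)^{1/2}-10J^{-2}.$$
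The losses total at most $1/4+4L^{-1/2}+10/J$, so $\operatorname{Re}u_l\ge1/2$ for all $l$ and $t$. Taking imaginary parts now gives
$$\langle\operatorname{Im}u_{l+2}\rangle\ge\langle\operatorname{Im}u_l\rangle+\tfrac12\langle\operatorname{Im}z_l\rangle-\frac{\delta L}{4J}-10J^{-2}.$$
Sum over $l$ and apply (3.4) to the last even and odd terms. This yields
$$\sum_l\langle|\mathbb E\sin(\lambda R_l)|\rangle=\sum_l\langle\operatorname{Im}z_l\rangle\le9\delta+20/J.\tag{3.6}$$

*Step 5: removing the sine.* The variable $W=\lambda R_l(t)-\sin(\lambda R_l(t))$ also has mean zero under the product law, and $|W|\le|\lambda R_l(t)|^3$. Under both the true law and the product law, $\|R_l(t)\|_4\le2LK^2$. The positive and negative parts of the difference of these laws have mass at most $\delta$, and each is dominated by one of the two laws. Hölder's inequality gives
$$|\mathbb EW|\le2\delta^{1/4}(2\lambda LK^2)^3\le CL^3J^{-13/8}.$$
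The sum of these errors over $l$ is $o(J^{-1/2})$. By (3.2) and (3.6),
$$K_2^2\le3+c_1^{-1}(18c+o(1))K^2,$$
where $o(1)$ depends only on $J$. In view of (3.1), a small $c$ and a large $J_0$ make the last term at most $K_2^2/2$. Then $K_2^2\le6$, and (3.1) finishes the proof. ∎

*Proof of Theorem 3.1.* By symmetrization and (M3), we may assume that $\xi$ and $-\xi$ have the same law. If $\delta>cJ_0^{-1/2}$, the triangle inequality suffices for large $C_0$. If $0<\delta\le cJ_0^{-1/2}$, put $J=\lfloor c^2/\delta^2\rfloor$ and add zeros to reach a length $2^M<2N$. Apply Lemma 3.1 to groups of $2^J$ terms, then to groups of $2^J$ of the resulting sums, and so on. The final group may have a smaller dyadic length. The resulting bound is $C^{1+M/J}2^{M/2}\max_i\|\xi_i\|_8$, and $1/J\le2\delta^2/c^2$. The case $\delta=0$ follows by taking limits. ∎

## 4 Consistency and Rates of Wavelet Regression Estimators

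We first list the conditions and state the results, and then prove the upper bounds through a series of lemmas. Let $G\subset R^d$ be compact, and let $G'$ be its open $\epsilon_0$-neighborhood for some $\epsilon_0>0$. For integer resolution levels $m_n\ge0$, write
$$q_n=2^{dm_n},\qquad N_n=n/q_n,\qquad\Delta_n=\sup_{x\in G}|\hat r_n^{m_n}(x)-r(x)|.$$
We set $\Delta_n=\infty$ if the denominator of the estimator vanishes somewhere on $G$.

**Definition 4.1.** We say that $\Delta_n\to0$ completely if $\sum_nP(\Delta_n>\epsilon)<\infty$ for every $\epsilon>0$. We write $\Delta_n=O_{co}(a_n)$, and speak of complete convergence at the rate $a_n$, if $\sum_nP(\Delta_n>Aa_n)<\infty$ for some $A$.

The Hölder space $C^s$ consists of functions with bounded derivatives up to order $\lceil s\rceil-1$, those of highest order being Hölder with exponent $s-\lceil s\rceil+1$. The regularity conditions are as follows.

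(1) The sequence $(Z_i)$ is uniformly mixing.

(2) The function $r$ is bounded and uniformly continuous on $R^d$.

(3) The $X_i$ have densities $h_i$, with $h_i\le\Gamma$ on $R^d$ and $h_i\ge\gamma>0$ on $G'$.

(4) The $h_i$ are uniformly equicontinuous on $G'$.

(5) $\sup_i\mathbb E|Y_i|^\beta<\infty$ for some $\beta>2$.

(6) $\sup_{i,x}h_i(x)\,\mathbb E(|Y_i|^\kappa\mid X_i=x)<\infty$ for some $\kappa\in(2,\beta]$.

(7) $r\in C^s(G')$ for some $s>0$. If $s>1$, the $h_i$ are bounded in $C^{s-1}(G')$.

Conditions (1)–(5) are those of Xiong and Milliken, without their bound on the conditional variance. Conditions (6) and (7) are used only for rates. Neither stationarity nor the existence of joint densities is assumed.

**Example.** Let $(X_i,e_i)$ be uniformly mixing, where the $X_i$ are normal with bounded means and a fixed nonsingular covariance. Let each $e_i$ be centered and independent of $X_i$, with $\sup_i\mathbb E|e_i|^\beta<\infty$. If $Y_i=r(X_i)+e_i$ with $r\in C^s(R^d)$, then (1)–(7) hold.

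**Theorem 4.1.** Let $m_n\to\infty$.

(a) Under (1)–(5), $\Delta_n\to0$ completely if
$$\sum_nnN_n^{-\beta}<\infty\quad\text{and}\quad\inf_nn^{-2/\beta}N_n>0.\tag{4.1}$$
If $m_n$ is nondecreasing, the first requirement implies the second.

(b) Suppose that $m_n$ is nondecreasing, the series in (4.1) diverges, and $G$ has nonempty interior. Then there are independent observations satisfying (1)–(5) for which $\Delta_n$ does not converge completely to zero.

Since $4/(\beta+2)>2/\beta$, condition (1.1) implies (4.1). Part (a) therefore contains the theorem of Xiong and Milliken.

**Theorem 4.2.** Assume (1)–(7), with $s\le p+1$ and $\beta\ge4+2d/s$. Let $2^{m_n}\asymp(n/\ln n)^{1/(2s+d)}$. Then
$$\Delta_n=O_{co}\big(\rho_n\exp(C_0\varphi_{q_n}^2\ln n)\big).$$
In particular, if $\varphi_k=O((\ln k)^{-1/2})$, then $\Delta_n=O_{co}(\rho_n)$.

**Theorem 4.3.** Let $s>0$, and let $G$ have nonempty interior. Let $\psi_k\downarrow0$ satisfy $\sup_k\psi_k^2\ln k=\infty$. For every sequence of estimators $\tilde r_n$ based on $Z_1,\dots,Z_n$, there is a strictly stationary process with $\varphi_k\le\psi_k$ for all $k$, satisfying (1)–(7) for all $\beta\ge\kappa>2$, such that
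$$\sum_nP\Big(\sup_{x\in G}|\tilde r_n(x)-r(x)|>A\rho_n\Big)=\infty\quad\text{for every }A.$$

Theorems 4.1(b) and 4.3 are proved in Section 5. For the rest of this section we assume (1)–(5) and fix $k_0$ with $\varphi_{k_0}\le1/8$. Constants $C$ may depend on $k_0$, $\kappa$, $\Phi$, $G$ and the constants in the conditions. Each $\zeta_i$ is a real function of $Z_i$, and $S_I=\sum_{i\in I}\zeta_i$.

The first lemma is a version of the Ottaviani and Hoffmann-Jørgensen arguments. Their use for uniformly mixing sums, without a mixing rate, follows Peligrad (1985).

**Lemma 4.1.** Let $I=(t,t']$. Suppose that $|\zeta_i|\le B$ on $I$ and $\mathbb E|S_{I'}|\le a$ for all subintervals $I'$ of $I$. With $b=16a+(2k_0+1)B$,
$$P(|S_I|>jb\mid\mathcal F_t)\le3^{-j},\qquad j=0,1,\dots.$$

*Proof.* Put $a'=8a+k_0B$, and let $t\le v\le t'$. Dropping the first $k_0-1$ terms and using Markov's inequality gives
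$$P(|S_{(v,t']}|>a'\mid\mathcal F_v)\le1/8+\varphi_{k_0}\le1/4.$$
Let $T$ be the first time at which $|S_{(v,T]}|>2a'$. Applying this bound at each possible value of $T$, we get
$$\tfrac34P(T\le t'\mid\mathcal F_v)\le P(|S_{(v,t']}|>a'\mid\mathcal F_v)\le\tfrac14.$$
Start at $t$ and restart at each such time $T$. Each stage is completed with conditional probability at most $1/3$, and changes the sum by at most $2a'+B=b$. The event $|S_I|>jb$ requires $j$ completed stages. ∎

**Lemma 4.2.** Let $1\le q\le n$ be integers, $N=n/q$ and $\kappa>2$. Suppose that
$$|\zeta_i|\le B,\qquad\mathbb E|\zeta_i|\le\mu/q,\qquad\mathbb E|\zeta_i|^\kappa\le\mu^\kappa/q.$$
Then every interval $I\subset[1,n]$ satisfies
$$\mathbb E|S_I-\mathbb ES_I|\le C\mu(|I|/q)^{1/2}N^{C_0\varphi_q^2}.$$

*Proof.* First suppose that $|\zeta_i|\le B'$ and $\mathbb E|\zeta_i|\le B'/q'$ for an integer $q'\ge q$. We claim that
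$$\mathbb E|S_I-\mathbb ES_I|\le CB'(|I|/q')^{1/2}N^{C_0\varphi_q^2}.\tag{4.2}$$
For $|I|\le q'$ this follows from the triangle inequality. Otherwise, cut $I$ into blocks of length $q'$, the last possibly shorter. By Lemma 4.1, each block sum has $L^8$ norm at most $CB'$. The odd and even block sums form two $\varphi_q$-mixing sequences, each with at most $|I|/q'\le N$ terms. Theorem 3.1 gives (4.2).

In general, split $\zeta_i$ over the events $\{|\zeta_i|\le2\mu\}$, numbered $a=0$, and $\{2^a\mu<|\zeta_i|\le2^{a+1}\mu\}$ for $a\ge1$. By the moment assumptions and Markov's inequality, (4.2) applies to part $a$ with $B'=2^{a+1}\mu$ and $q'=q\lfloor2^{a\kappa}\rfloor$. Summation completes the proof, because $\sum_a2^{a(1-\kappa/2)}<\infty$. ∎

**Lemma 4.3.** Under the assumptions of Lemma 4.2, for $n\ge3$ and $w\ge1$,
$$P\Big(|S_{[1,n]}-\mathbb ES_{[1,n]}|>Cw\big\{\mu N^{C_0\varphi_q^2}(N\ln n)^{1/2}+B\ln n\big\}\Big)\le n^{-4w}.$$

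*Proof.* Divide $[1,n]$ into $\lceil\ln n\rceil\le2\ln n$ intervals of length at most $2n/\ln n$. By Lemma 4.2, Lemma 4.1 applies to the centered variables on each of them, with
$$b=C\{\mu N^{C_0\varphi_q^2}(N/\ln n)^{1/2}+B\}.$$
For each such interval $I=(t,t']$,
$$\mathbb E\big(e^{|S_I-\mathbb ES_I|/b}\mid\mathcal F_t\big)\le\sum_{j\ge0}e^{j+1}3^{-j}<e^4.$$
Successive conditioning gives $\mathbb E\exp(|S_{[1,n]}-\mathbb ES_{[1,n]}|/b)\le n^8$. Apply Markov's inequality at the level $12wb\ln n$. ∎

**Lemma 4.4.** Put $B=n^{1/\beta}$ and $T=\sum_{i\le n}|Y_i|1_{\{|Y_i|>B\}}$. Then $\mathbb ET\le CB$, and $P(T>\tau)\le Cn\tau^{-\beta}$ for $\tau\ge B$.

*Proof.* The first bound follows from (5). For $y\ge B$, let $M(y)=\#\{i\le n:|Y_i|>y\}$. Then $\mathbb EM(y)\le Cny^{-\beta}\le C$. Condition on the time of the first exceedance, and apply Lemma 4.1 to the later indicators. This gives
$$\mathbb EM(y)^{2\beta}\le CP(M(y)\ge1)\le Cny^{-\beta}.$$
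On $\{M(\tau)=0\}$ we have $T\le T':=\sum_y2yM(y)$, where $y$ runs over the numbers $2^aB<\tau$ with $a\ge0$. Minkowski's inequality gives $\|T'\|_{2\beta}\le Cn^{1/(2\beta)}\tau^{1/2}$. Thus $P(T'>\tau)$ and $P(M(\tau)\ge1)$ are both at most $Cn\tau^{-\beta}$. ∎

Now write $\hat r_n^m=f_n/g_n$, where
$$f_n(x)=\frac1n\sum_{i=1}^nE_m(x,X_i)Y_i,\qquad g_n(x)=\frac1n\sum_{i=1}^nE_m(x,X_i).$$
With $q=2^{md}$, $N=n/q$ and $\kappa\in(2,\beta]$, define
$$\mu_m=\sup_{i,k}\big\{q\,\mathbb E\big[|\Phi(2^mX_i-k)|(1+|Y_i|)^\kappa\big]\big\}^{1/\kappa}.$$
Condition (5) gives $\mu_m\le Cq^{1/\kappa}$. If (6) holds, then $\mu_m\le C$.

**Lemma 4.5.** Let $n\ge3$, $q\le n$ and $\tau\ge n^{1/\beta}\ln n$. Put
$$\epsilon=\mu_mN^{C_0\varphi_q^2}(\ln n/N)^{1/2}+\tau/N.\tag{4.3}$$
Then
$$P\Big(\sup_G\big(|f_n-\mathbb Ef_n|+|g_n-\mathbb Eg_n|\big)>C\epsilon\Big)\le Cn^{-3}+Cn\tau^{-\beta}.$$

*Proof.* Since $|E_m|\le Cq$, the responses with $|Y_i|>n^{1/\beta}$ contribute at most $C(T+\mathbb ET)/N$ to $|f_n-\mathbb Ef_n|$. Lemma 4.4 controls this part. The remaining part of $f_n(x)-\mathbb Ef_n(x)$ is
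$$\frac1N\sum_k\Phi(2^mx-k)D_k,\qquad D_k=\sum_{i=1}^n(\zeta_{ik}-\mathbb E\zeta_{ik}),$$
where $\zeta_{ik}=\Phi(2^mX_i-k)Y_i1_{\{|Y_i|\le n^{1/\beta}\}}$.

Condition (3) gives $\mathbb E|\Phi(2^mX_i-k)|\le C/q$. By Hölder's inequality, Lemma 4.3 applies with $\mu=C\mu_m$ and $B=Cn^{1/\beta}$. Let $w_k=1+\operatorname{dist}(k,2^mG)$. For $j\ge1$, at most $Cqj^d$ indices have $w_k<j+1$. Hence $|D_k|\le Cw_kN\epsilon$ for all $k$, outside an event of probability at most
$$\sum_kn^{-4w_k}\le Cq\sum_{j\ge1}j^dn^{-4j}\le Cn^{-3}.$$
For $x\in G$ we have $w_k\le1+|2^mx-k|$, so $\sum_k|\Phi(2^mx-k)|w_k\le C$. This proves the bound for $f_n$. For $g_n$, replace $Y_i$ by $1$. ∎

**Lemma 4.6.** For all large $m$ and all $n$, $\inf_G\mathbb Eg_n\ge\gamma/2$. Moreover,
$$b_m:=\sup_{i,\ x\in G}\Big|\int E_m(x,u)(r(u)-r(x))h_i(u)\,du\Big|\to0.$$
If (7) holds and $s\le p+1$, then $b_m\le C2^{-ms}$.

*Proof.* By Theorem 2.1 and (2)–(4), both $b_m$ and $\sup_{i,x\in G}|\int E_m(x,u)h_i(u)du-h_i(x)|$ are at most
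$$C\int(1+|v|)^{-d-1}\omega(2^{-m}|v|)\,dv,$$
for a bounded function $\omega$ with $\omega(0+)=0$. Dominated convergence proves the first two assertions.

Under (7), expand $r$ about $x\in G$, and also expand $h_i$ if $s>1$. Multiplying gives
$$|(r(u)-r(x))h_i(u)-P_{i,x}(u-x)|\le C|u-x|^s$$
for $|u-x|<\epsilon_0$. Here $P_{i,x}$ is a polynomial of degree less than $s$, with uniformly bounded coefficients and no constant term. The inequality extends to all $u$ because $r$ and $h_i$ are bounded. By Theorem 2.1, the polynomial contributes zero and the remainder at most $C2^{-ms}$. ∎

*Proof of Theorems 4.1(a) and 4.2.* As in Xiong and Milliken, write
$$\hat r_n^m-r=\frac{(f_n-\mathbb Ef_n)-r(g_n-\mathbb Eg_n)+(\mathbb Ef_n-r\,\mathbb Eg_n)}{g_n}.$$
When $m=m_n$ is large and the quantity $\epsilon$ in (4.3) is below a fixed small constant, Lemmas 4.5 and 4.6 give
$$P\big(\Delta_n>C(\epsilon+b_m)\big)\le Cn^{-3}+Cn\tau^{-\beta}.\tag{4.4}$$

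For Theorem 4.1(a), take $\kappa=\beta$ and $\tau=\eta N_n$, with $\eta>0$ small. By (4.1), this $\tau$ is admissible for large $n$, and
$$\mu_m\le C(n/N_n)^{1/\beta}\le CN_n^{1/2-1/\beta}.$$
Since $\varphi_{q_n}\to0$, the first term of (4.3) is at most $N_n^{-1/\beta+o(1)}(\ln n)^{1/2}$, which tends to zero. Thus $\epsilon+b_m\to\eta$, and the right side of (4.4) is summable. As $\eta$ is arbitrary, complete convergence follows. If $m_n$ is nondecreasing, then
$$n^2(2N_n)^{-\beta}\le\sum_{j=n}^{2n}jN_j^{-\beta},$$
which proves the last assertion of part (a).

For Theorem 4.2, we may lower $\beta$ to $4+2d/s$, lowering $\kappa$ too if necessary. Here $\mu_m\le C$, $b_m\le C\rho_n$ and $(\ln n/N_n)^{1/2}\asymp\rho_n$. Take
$$\tau=N_n\rho_n\asymp n^{2/\beta}(\ln n)^{1-2/\beta}.$$
Then $\epsilon+b_m\le C\rho_n\exp(C_0\varphi_{q_n}^2\ln n)\to0$. Also $n\tau^{-\beta}\asymp n^{-1}(\ln n)^{2-\beta}$, which is summable because $\beta>4$. This proves the first assertion. The second follows from $\ln q_n\asymp\ln n$. ∎

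## 5 Counterexamples

In both constructions the $X_i$ are independent standard normal vectors, and $c$ denotes a positive constant that may change from line to line.

*Proof of Theorem 4.1(b).* Put $t_j=\max(1,N_{2^j})$. Let the $Y_i$ be independent of one another and of the design. For $2^{j-1}<i\le2^j$, let $Y_i$ take each of the values $\pm t_j$ with probability $t_j^{-\beta}/2$, and the value zero otherwise. Then $r=0$ and (1)–(5) hold.

Fix $j\ge1$ and $n\in[2^j,2^{j+1})$, so that $N_n\le2t_j$. With probability at least $c\min(1,2^jt_j^{-\beta})$, some $i\le n$ has $|Y_i|=t_j$. Condition on the absolute values of the responses and fix such an $i$. The event $X_i\in G$ has a fixed positive probability.

Given $X_i$, Theorem 2.1 bounds the mean of $|ng_n(X_i)|$ by $C(q_n+n)\le Cq_nt_j$. Thus $|ng_n(X_i)|\le2Cq_nt_j$ with conditional probability at least $1/2$. Given everything except the sign of $Y_i$, (2.1) shows that $|nf_n(X_i)|\ge cq_nt_j$ for at least one of the two signs. Hence
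$$P(\Delta_n>c)\ge c\min(1,2^jt_j^{-\beta}).$$
Complete convergence would give $\sum_j\min(2^j,4^jt_j^{-\beta})<\infty$, and therefore $\sum_j4^jN_{2^j}^{-\beta}<\infty$. Since $N_n\ge N_{2^j}/2$ for $2^{j-1}<n\le2^j$, the series in (4.1) would converge. ∎

The second construction uses hidden coins whose bias is too small to detect reliably. Majority votes over about $\ln n$ window lengths feed the bias into the responses. The contributions of the windows add linearly in the regression function, but only in squares in the mixing coefficient.

We use two standard inequalities for the Kullback–Leibler divergence $\mathrm{KL}$ between laws $P$ and $Q$ (Tsybakov, 2009, Chapter 2). For every event $B$,
$$|P(B)-Q(B)|\le(\mathrm{KL}/2)^{1/2},\qquad P(B)+Q(B^c)\ge\tfrac12e^{-\mathrm{KL}}.\tag{5.1}$$

*Proof of Theorem 4.3.*

*Step 1: parameters.* For odd $\ell$, let $M_\ell(a)$ be the expected sign of the sum of $\ell$ independent $\pm1$ variables with mean $a$. This function is odd, and
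$$M_\ell'(a)=\ell\binom{\ell-1}{(\ell-1)/2}2^{1-\ell}(1-a^2)^{(\ell-1)/2}.$$
Hence $M_\ell(a)\ge ca\sqrt\ell$ for $0<a\le\ell^{-1/2}$.

Choose disjoint open balls $O_\nu\subset G$ with centers $x_\nu$, $\nu\ge1$. Let $\chi$ be a smooth function supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. For an integer $n_\nu$ to be chosen, put
$$\theta_\nu=\nu\rho_{n_\nu},\quad v_\nu=(2^\nu\theta_\nu)^{1/s},\quad a_\nu=\Big(\frac{\ln n_\nu}{18n_\nu}\Big)^{1/2},\quad\chi_\nu(x)=\chi\Big(\frac{x-x_\nu}{v_\nu}\Big).$$
The quantity $B_\nu=v_\nu^d\theta_\nu^2/a_\nu^2=18\nu^2(\nu2^\nu)^{d/s}$ does not depend on $n_\nu$.

Let $\Lambda_\nu$ be the set of powers of $3$ in $[v_\nu^{-d},a_\nu^{-2}]$. For large $n_\nu$, its cardinality $J_\nu$ is at least $c\ln n_\nu$. For $\ell\in\Lambda_\nu$, set
$$w_{\nu\ell}=\frac{\theta_\nu}{J_\nu M_\ell(a_\nu)}\le\frac{C\theta_\nu}{J_\nu a_\nu\sqrt\ell}.$$
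Geometric summation gives $\sum_\ell w_{\nu\ell}\le CB_\nu^{1/2}/J_\nu$ and
$$\eta_\nu:=\mathbb E\chi_\nu(X_1)^2\sum_{u\ge1}\Big(\sum_{\ell\ge u}w_{\nu\ell}\Big)^2\le\frac{CB_\nu}{J_\nu^2}\sum_{\ell,\ell'\in\Lambda_\nu}\frac{\min(\ell,\ell')}{\sqrt{\ell\ell'}}\le\frac{CB_\nu}{\ln n_\nu}.$$
Because $\limsup_n\psi_n^2\ln n=\infty$, we can choose the $n_\nu$ successively so that $n_1\ge e^{18}$, $n_{\nu+1}\ge2n_\nu$, $v_\nu\le1$, the support of $\chi_\nu$ lies in $O_\nu$, and
$$\sum_\ell w_{\nu\ell}\le1,\qquad\eta_\nu\le2^{-\nu}\psi_{n_\nu}^2.\tag{5.2}$$
Every $\ell\in\Lambda_\nu$ is then at most $n_\nu$.

*Step 2: the processes.* Fix a sequence of signs $\sigma=(\sigma_\nu)$. For $i\in Z$, let $\omega_{\nu,i}=\pm1$ have mean $\sigma_\nu a_\nu$, and let $e_i$ be standard normal. Take all the $\omega_{\nu,i}$, $e_i$ and $X_i$ independent. Define
$$Y_i=e_i+\sum_\nu\chi_\nu(X_i)\sum_{\ell\in\Lambda_\nu}w_{\nu\ell}\operatorname{sgn}(\omega_{\nu,i-1}+\dots+\omega_{\nu,i-\ell}).$$
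This gives a strictly stationary law $P_\sigma$ with regression function
$$r_\sigma=\sum_\nu\sigma_\nu\theta_\nu\chi_\nu.$$
The $\nu$-th term has $C^s$ norm at most $C\theta_\nu v_\nu^{-s}=C2^{-\nu}$. Also $|Y_i-e_i|\le1$. Thus (2)–(7) hold for all $\beta\ge\kappa>2$.

*Step 3: the mixing coefficients.* Consider any two histories of the variables $X$, $e$ and $\omega$ up to time $t$. The later $X$'s and $\omega$'s have the same law under both histories. Given these, the responses $Y_{t+u}$, $u\ge k$, are independent normal variables with variance one.

A window of length $\ell$ at time $t+u$ meets the history only if $\ell\ge u$. The two conditional means of $Y_{t+u}$ therefore differ by at most
$$2\sum_\nu\chi_\nu(X_{t+u})\sum_{\ell\ge u}w_{\nu\ell}.$$
The $\chi_\nu$ have disjoint supports, and only those $\nu$ with $n_\nu\ge k$ contribute. By (5.2), the two conditional laws of $(Z_i)_{i\ge t+k}$ satisfy
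$$\mathrm{KL}\le2\sum_{\nu:\,n_\nu\ge k}\eta_\nu\le2\psi_k^2.$$
By (5.1), they differ by at most $\psi_k$ on every event. The unconditional law is a mixture of these conditional laws, so $\varphi_k\le\psi_k$.

*Step 4: testing the signs.* Let $\sigma^\nu$ be $\sigma$ with coordinate $\nu$ reversed. For $n_\nu\le n<2n_\nu$, the sample depends on at most $3n_\nu$ of the coins $\omega_{\nu,i}$, through a map that does not depend on $\sigma$. The laws of the sample under $P_\sigma$ and $P_{\sigma^\nu}$ thus satisfy
$$\mathrm{KL}\le3n_\nu a_\nu\ln\frac{1+a_\nu}{1-a_\nu}\le9n_\nu a_\nu^2=\tfrac12\ln n_\nu.$$
Define
$$T_\nu(\sigma)=\sum_{n_\nu\le n<2n_\nu}P_\sigma\big(|\tilde r_n(x_\nu)-r_\sigma(x_\nu)|\ge\theta_\nu\big).$$
Since $r_\sigma(x_\nu)=\sigma_\nu\theta_\nu$, the second inequality in (5.1), applied to $\{\tilde r_n(x_\nu)\le0\}$, gives
$$T_\nu(\sigma)+T_\nu(\sigma^\nu)\ge\tfrac12n_\nu^{1/2}\ge2.$$
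If $\sigma$ is a sequence of independent fair signs, each event $\{T_\nu(\sigma)\ge1\}$ therefore has probability at least $1/2$. By the reverse Fatou lemma, some $\sigma$ belongs to infinitely many of these events. The ranges $[n_\nu,2n_\nu)$ are disjoint, and $\theta_\nu\ge\nu\rho_n$ on the $\nu$-th range. For this $\sigma$, the series in the theorem diverges for every $A$. ∎

## 6 Conclusions

Under the stated design, moment and smoothness conditions, the wavelet estimator tolerates very slow uniform mixing, with the same resolution level as for independent data. A bound $\varphi_k\le\psi_k$, with $\psi_k\downarrow0$, guarantees complete convergence at Stone's rate on a compact set with nonempty interior if and only if $\psi_k=O((\ln k)^{-1/2})$. No other estimator has a better threshold.

Two questions remain open here. The converse concerns complete convergence, so the thresholds for almost sure convergence and convergence in probability may be different. Beyond the threshold, Theorem 4.2 bounds the loss by $\exp(C_0\varphi_{q_n}^2\ln n)$, but we have not determined its exact order.
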